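# When Does Visual Grounding Need Sample-Specific Debiasing? Sharp Thresholds under a Precision Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive image-text models learn to locate what a sentence describes without region annotations. We determine how accurately the class probability of each sentence must be known for this to succeed. Image regions may be arbitrarily dependent. We assume that regions showing the finding predict its class with probability at least $p$, that other regions do so with probability at most $q<p$, that finding sizes vary by at most a factor $\sigma>1$, and that a finite model class contains the correct detector. Class probabilities are known up to a factor $\Lambda$.

In this model, the correct masks can be learned if and only if $\Lambda<p/q$ or $q<p^2$, and we find the minimax rate with independent negatives. When $\Lambda<p/q$, a modified sample-specific debiased loss attains this rate. We also find the threshold for the best of all losses that score a detector by its masks. For $p<1$ it tends to $\Lambda=p/q$ as $\sigma$ grows, so no choice of pooling rule or number of negatives can replace the class probabilities. When $q<p^2$, a two-player objective attains the minimax rate with no class probabilities at all. The guarantees are statistical, not computational.

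## 1 Introduction

In this paper, we determine when paired sentences and images suffice to learn visual grounding, the task of marking the image regions that a sentence describes. We also determine how much a learner must know about class probabilities for this purpose.

Medical image-text models score each region against a sentence, pool the scores, and contrast the paired image with randomly drawn images (Boecking et al., 2022; Wang et al., 2023b). Some of the random images are false negatives, since the sentence is true of them as well. Debiased contrastive learning subtracts their expected contribution using one class probability for all samples (Chuang et al., 2020).

Wang et al. (2023a) replace this constant with a separate estimate for each sentence, obtained from a language model, and report better classification, retrieval and grounding. Their theory covers classification with a dot-product similarity. They leave open a guarantee for grounding and for other similarity functions, and they note that the accuracy of their estimate is hard to check. Other analyses of contrastive learning treat classification, generation and retrieval (Saunshi et al., 2019; Oko et al., 2025; Li et al., 2026; Whiteley, 2026). We know of none that bounds grounding error.

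Grounding is closer to multiple instance learning, where region-level guarantees are known for independent regions (Blum and Kalai, 1998) and image-level guarantees for dependent ones (Sabato and Tishby, 2012). Doran and Ray (2016) obtain region-level guarantees from labeled negative images, provided that the finding never appears in them. Choe et al. (2020) show that localization by thresholding the class posterior requires the finding to predict the class better than its context does. We adopt their condition with a gap: the probability of the class given one region is at least $p$ on the finding and at most $q<p$ elsewhere.

For a single sentence, contrastive data are positive and unlabeled. Standard methods for such data either use the class probability (Elkan and Noto, 2008; du Plessis et al., 2014) or identify it from a part of the space that belongs only to the class (Blanchard et al., 2010). In our model the class probability need not be identifiable. It also changes from sentence to sentence, and each sentence may be seen once.

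Suppose that a finite model class contains the correct detector, that class probabilities are known up to a factor $\Lambda$, and that finding sizes vary by at most a factor $\sigma>1$. Define

$$\Gamma\triangleq\frac1{\sigma-1}\int_1^\sigma\min\Big\{\Lambda,\ \frac{r^{1/p-1}}{p}\Big\}\,dr. \tag{1}$$

We prove the following thresholds for recovering masks in intersection over union (IoU).

| Learner | Succeeds if | Fails on some instance if |
|---|---|---|
| Modified debiased loss (Theorem 1) | $\Lambda<p/q$ | see next row |
| Best loss computed from masks (Theorem 2) | $\Gamma<p/q$ | $\Gamma>p/q$, on fine enough grids |
| Best learner of any kind (Theorems 1, 3, 4) | $\min\{\Lambda,1/p\}<p/q$ | $\min\{\Lambda,1/p\}\ge p/q$ |

We always have $\min\{\Lambda,1/p\}\le\Gamma\le\Lambda$, and $\Gamma\to\Lambda$ as $\sigma\to\infty$ when $p<1$. So when findings are imperfectly specific and vary widely in size, no such loss tolerates more error in the class probabilities than the debiased loss does. Yet if $q<p^2$, a learner that compares detectors in pairs needs no class probabilities. Both of our estimators attain the minimax rate, up to constants depending on $(p,q,\Lambda,\sigma)$.

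### Generalizable Insights about Machine Learning in the Context of Healthcare

Within our model, the results show that (i) a loss that treats all sentences alike can fail at grounding even if every class is rare, (ii) a language model need only estimate class probabilities up to a constant factor, and (iii) enough unlabeled images give the same worst-case rate as box annotations.

## 2 Methods

We first describe the model. We then analyze a debiased loss, find the limit of loss minimization, and give a learner that passes this limit. All proofs are in Appendix A.

### 2.1 Notation and Problem Setup

An image $y=(y_1,\dots,y_R)$ is a list of $R$ region descriptors, and $\mathcal D$ is an arbitrary distribution of images. A sentence $x$ is true of a random image with probability $\rho(x)>0$, its class probability. As in Wang et al. (2023a),

$$\mathcal D=\rho(x)\,\mathcal D_x+(1-\rho(x))\,\mathcal E_x,$$

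where $\mathcal D_x$ and $\mathcal E_x$ are the image distributions inside and outside the class. Classes of different sentences may overlap.

The data are $T$ independent samples. Each consists of a random sentence $x$ and, independently given $x$, one paired image $y\sim\mathcal D_x$ and $N$ negatives $u_1,\dots,u_N\sim\mathcal D$.

A *detector* $h$ specifies, for each sentence, a set of descriptors on which it fires. Its *mask* $h(x,y)\subseteq\{1,\dots,R\}$ is the set of regions of $y$ on which it fires. We apply set operations to detectors in the obvious way.

The *precision* $\pi(x,z)$ is the probability that $x$ is true of an image from $\mathcal D$, given that a uniformly chosen region has descriptor $z$. Let $h^*$ be the correct detector. We make four assumptions.

- **(A1) Precision gap.** $\pi\ge p$ where $h^*$ fires and $\pi\le q$ elsewhere, with $0<q<p\le1$.
- **(A2) Size.** $m\le|h^*(x,y)|\le\bar m$ almost surely for $y\sim\mathcal D_x$, with integers $1\le m<\bar m\le R$. We write $\sigma\triangleq\bar m/m$.
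- **(A3) Class probability estimate.** A known function $\eta$ satisfies $\eta(x)\le\rho(x)\le\Lambda\eta(x)$.
- **(A4) Model class.** A known finite class $\mathcal H$ contains $h^*$.

An *instance* is a choice of the distributions and of $\rho,\eta,h^*,\mathcal H$ that satisfies (A1)–(A4). The learner knows $p,q,\Lambda,m,\bar m$.

Assumption (A1) permits strong confounding. A chest tube may appear in every image of a pneumothorax, provided it also appears often enough without one. In (A3), a constant $\eta$ corresponds to $\Lambda=\sup\rho/\inf\rho$. In (A4), $\log_2|\mathcal H|$ is at most the number of bits in the weights of a network. The class need not represent $\pi$.

The grounding error is

$$\mathrm{err}_x(h)\triangleq\mathbb E_{y\sim\mathcal D_x}\Big[1-\frac{|h(x,y)\cap h^*(x,y)|}{|h(x,y)\cup h^*(x,y)|}\Big],\qquad \mathrm{err}(h)\triangleq\mathbb E_x\,\mathrm{err}_x(h).$$

To allow arbitrarily rare classes, we state upper bounds for a weighted error,

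$$\mathrm{err}_w(h)\triangleq\mathbb E_x[w(x)\,\mathrm{err}_x(h)],\qquad w(x)\triangleq\min\{1,\ mN\rho(x)/R\}.$$

For every $\rho_0>0$,

$$\mathrm{err}(h)\le\mathbb P(\rho(x)<\rho_0)+\max\Big\{1,\frac{R}{mN\rho_0}\Big\}\,\mathrm{err}_w(h). \tag{2}$$

### 2.2 Debiased Contrastive Learning for Grounding

Give a region score $0$ if $h$ fires on it and $-\infty$ otherwise. Log-sum-exp pooling then gives a similarity $s$ with $e^{s(x,y)}=|h(x,y)|$. With one positive, the sample-specific estimator of Wang et al. (2023a) is

$$g=\frac1{1-\eta(x)}\Big(\frac1N\sum_{n=1}^N|h(x,u_n)|-\eta(x)\,|h(x,y)|\Big).$$

Their objective clips $g$ from below and places it inside a logarithm. We minimize the difference in parentheses directly, after inflating $\eta$, capping the positive term and weighting the sentences. Let

$$\tau(x)\triangleq\eta(x)\sqrt{\Lambda/(pq)},\qquad\lambda(x)\triangleq\min\{1/\bar m,\ N\tau(x)/R\}.$$

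The loss of $h$ on one sample is

$$\ell(h)\triangleq\lambda(x)\Big(\frac1{N\tau(x)}\sum_{n=1}^N|h(x,u_n)|-\min\{|h(x,y)|,\bar m\}\Big). \tag{3}$$

Section 3 shows that some change to the original objective is necessary.

**Theorem 1.** Assume (A1)–(A4) and $\Lambda<p/q$. Let $\gamma=1-\sqrt{\Lambda q/p}$, and let $\hat h$ minimize the sum of (3) over the $T$ samples within $\mathcal H$. With probability at least $1-\delta$,

$$\mathrm{err}_w(\hat h)\le\frac{16\sigma}{\gamma^2}\cdot\frac{\log(|\mathcal H|/\delta)}T.$$

The proof adapts the fast-rate argument for bounded label noise (Massart and Nédélec, 2006; see Coudray et al., 2023, for positive and unlabeled data).

The theorem gives a concrete requirement for the language model estimate $\eta(x)=a\,p_{\mathrm{LM}}(x)^k$. A suitable constant $a$ exists whenever $\log\rho(x)-k\log p_{\mathrm{LM}}(x)$ stays in an interval shorter than $\log(p/q)$.

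### 2.3 The Limit of Loss Minimization

We next ask whether a better loss could work with a less accurate estimate. The *profile* of $h$ at $x$ is the pair $(P_{x,h},Q_{x,h})$ of distributions of its mask on images from $\mathcal D_x$ and from $\mathcal D$. A *mask loss* is any objective of the form

$$\mathcal L(h)=\mathbb E_x\,\Psi\big(\eta(x),P_{x,h},Q_{x,h}\big), \tag{4}$$

where $\Psi$ may depend on all the known parameters.

This class contains the expectation of every function of $\eta(x)$ and of the masks on any number of positives and negatives. It therefore contains the standard, debiased and sample-specific debiased contrastive losses, with any temperature and any rule for pooling the detector's outputs. We call a mask loss *consistent* if, on every instance, all its minimizers over $\mathcal H$ have zero error.

**Theorem 2.** Consider instances satisfying (A1)–(A4), and let $\Gamma$ be as in (1).

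(a) If $\Gamma<p/q$, a consistent mask loss exists.

(b) If $\Gamma>p/q$, there are $c>0$ and $m_0$, depending only on $(p,q,\Lambda,\sigma)$, with the following property. If $m\ge m_0$, then for every mask loss there is an instance on which one of its minimizers has error at least $c$.

(c) Suppose $p<1$ and $\Lambda>p/q$, and let $K\ge2$ be an integer. There is $\sigma_0=\sigma_0(p,q,\Lambda,K)$ such that, for $\sigma\ge\sigma_0$ and every $m$, the conclusion of (b) holds with $c=1-1/K$.

In (b) and (c), $|\mathcal H|=2$ and $\eta$ can be any constant in $(0,q/(2\Lambda)]$.

The obstruction is a cycle. A loss assigns one number to each profile, so it ranks profiles transitively. We construct instances whose correct rankings form a cycle, in the spirit of revealed preference theory (Afriat, 1967).

The loss in (a) depends on the mean mask sizes $a$ on positives and $b$ on negatives. Where $b/a$ is large, its level sets are those of a debiased loss $b-\tau a$. Elsewhere they are those of $\log b-\kappa\log a$, with $\kappa$ slightly above $1/p$. For $\kappa=2$, the latter is the model selection criterion of Lee and Liu (2003).

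### 2.4 Grounding without Class Probabilities

A learner can escape the cycle by examining how two detectors overlap. Given $h$ and $h'$, we ask whether the regions added by $h'$ predict the class nearly as well as the regions of $h$. The class probability cancels in this comparison. If $h=h^*$, the ratio of the two average precisions is at most $q/p$. If $h'=h^*$, it is at least $p$, because no precision exceeds one. When $q<p^2$, the value $\sqrt q$ separates the two cases.

We must make the comparison from one paired image, and on a scale that does not depend on $\rho(x)$. We use inverse sampling (Haldane, 1945). Read the negatives in order, and let $J$ be the first index with

$$\sum_{n\le J}|(h\cup h')(x,u_n)|\ge R,$$

or $J=N$ if there is none. For a detector $f$, put

$$S(f)\triangleq\sum_{n\le J}|f(x,u_n)|,\qquad C(f)\triangleq\min\{|f(x,y)|,\bar m\}.$$

The evidence in one sample that $h$ misses part of the finding is

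$$Z(h,h')\triangleq\mathbf 1\{|h(x,y)|<m\}+\frac{C(h'\setminus h)\,S(h)-\sqrt q\;C(h)\,S(h'\setminus h)}{4R\bar m}.$$

Let $W(h,h')$ be the sum of $Z(h,h')-Z(h',h)$ over the $T$ samples. As in estimation by pairwise tests (Birgé, 2006; Baraud et al., 2017), we output

$$\hat h\in\arg\min_{h\in\mathcal H}\ \max_{h'\in\mathcal H}W(h,h'). \tag{5}$$

This rule uses neither $\eta$ nor $\Lambda$.

**Theorem 3.** Assume (A1), (A2), (A4) and $q<p^2$. Let $\gamma=1-\sqrt q/p$. With probability at least $1-\delta$, the estimator (5) satisfies

$$\mathrm{err}_w(\hat h)\le\frac{1536\,\sigma^2}{\gamma^2\sqrt q}\cdot\frac{\log(|\mathcal H|/\delta)}T.$$

For $p=1$, the usual multiple instance setting, the theorem covers every $q<1$ and needs no labeled negative image.

### 2.5 Lower Bounds for All Learners

In the next theorem a learner may be randomized and may output any mask predictor, inside or outside $\mathcal H$.

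**Theorem 4.** Consider instances satisfying (A1)–(A4).

(a) If $\Lambda\ge p/q$ and $q\ge p^2$, there are two instances such that, for all $T$ and $N$, every learner has expected error at least $(1-1/\sigma)/2$ on one of them.

(b) Let $R\ge2m$, let $0<\rho_0\le q/2$, and let $d\ge1$ be an integer. There is a class with $|\mathcal H|=2^d$ such that every learner has expected error at least

$$\frac q{16}\min\Big\{1,\ \frac dT\max\Big\{1,\frac R{mN\rho_0}\Big\}\Big\}$$

on some instance with $\eta=\rho=\rho_0$. The bound $\frac q{16}\min\{1,d/T\}$ holds even if each paired image comes with its correct mask.

Theorems 1, 3 and 4(a) show that grounding is learnable exactly when $\Lambda<p/q$ or $q<p^2$. In that region, consider instances with $\rho\ge\rho_0$ and $|\mathcal H|\le2^d$, under the conditions of part (b). Integrating the upper bounds over $\delta$ and applying (2) shows that the minimax error has order

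$$\min\Big\{1,\ \frac dT\Big(1+\frac R{mN\rho_0}\Big)\Big\}, \tag{6}$$

with constants depending only on $(p,q,\Lambda,\sigma)$.

## 3 Example

We illustrate the cycle with $p=0.8$, $q=0.5$, $R\ge64$, and class probabilities known to lie between $4\%$ and $8\%$.

In each instance the paired image contains regions of two types, $\mathsf A$ and $\mathsf B$. The small detector fires on $\mathsf A$, and the large detector fires on both. A profile $(a,t)$ means that the mask has $a$ regions on the paired image, has $a$ regions on a fraction $t$ of all images, and is empty on the rest. The construction of Appendix A.3 gives the following instances, with entries rounded.

| Instance | $\rho$ | Small detector | Large detector | Precision of $\mathsf A$ | Precision of $\mathsf B$ | Correct detector |
|---|---|---|---|---|---|---|
| 1 | 0.050 | (1, 0.050) | (4, 0.059) | 1 | 0.8 | large |
| 2 | 0.059 | (4, 0.059) | (16, 0.071) | 1 | 0.8 | large |
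| 3 | 0.071 | (16, 0.071) | (64, 0.084) | 1 | 0.8 | large |
| 4 | 0.040 | (1, 0.050) | (64, 0.084) | 0.8 | 0.47 | small |

A consistent mask loss would have to prefer size 4 to size 1, 16 to 4, 64 to 16, and 1 to 64. So every mask loss has a minimizer with IoU at most $1/4$ on one of these instances. Since $q<p^2=0.64$, the estimator (5) succeeds on all four.

Instance 1 also explains why we changed the original objective. Its small detector never fires on a true negative. With the similarity of Section 2.2, the ideal contrastive loss, which draws negatives from $\mathcal E_x$, is zero for this wrong detector and positive for the correct one. Removing false negatives exactly thus selects only the most specific part of the finding. Inflating $\eta$ and keeping the negative values of $g$ recovers the rest.

## 4 Discussion

In grounding, the class probability sets a threshold. The data reveal only the ratio $\pi(x,z)/\rho(x)$, and the learner must decide which values of this ratio belong to the finding. An estimate $\eta(x)$ fixes the scale up to a factor $\Lambda$. The finding itself fixes it up to a factor $1/p$. Learning is possible exactly when one of these factors is smaller than the gap $p/q$.

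A mask loss can use the second source only in part. It evaluates each detector separately, so the uncertainty compounds along a chain of nested masks. The integral (1) measures this effect. It gives a worst-case justification for the sample-specific correction of Wang et al. (2023a) that does not depend on a particular contrastive objective.

The rate (6) also describes the role of negatives. Once $N\ge R/(m\rho_0)$, it matches the lower bound for learning with box annotations. At that point each sentence meets at least $R/m$ false negatives on average. With fewer negatives, context that occurs without the finding in only a few images can go undetected.

### Limitations

We assume a precision gap, a finite class containing the correct detector, and fresh negatives for each sample. We do not analyze the cost of optimizing (3) or (5), and we report no experiments. The loss in Theorem 2(a) is a population objective, and estimating it would in general require several images per sentence. We leave the boundary case $\Gamma=p/q$ open.

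Our results concern hard masks and IoU. Theorem 2 does not cover objectives that inspect region descriptors directly. Nor does it cover methods that fit $\pi/\rho$ in a richer class and then apply a threshold. Theorem 4 applies to both. Metrics that only rank regions may require less information.

The lower-bound instances use a single sentence, and in some of them the image does not determine its class. Additional structure relating different sentences could make class probabilities easier to infer.

## 5 Conclusion

Under a precision gap, bounded finding sizes and a finite model class containing the correct detector, we find when visual grounding can be learned from image-text pairs and at what rate. For imperfectly specific findings of widely varying size, a modified sample-specific debiased loss has the best possible tolerance to errors in class probabilities among mask losses. When $q<p^2$, pairwise comparison of detectors removes the need for these probabilities.

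## Appendix A. Theoretical Results

When a sentence is fixed, we omit it from the notation. For a detector $f$, let

$$a(f)\triangleq\mathbb E_{y\sim\mathcal D_x}|f(y)|,\qquad \bar a(f)\triangleq\mathbb E_{y\sim\mathcal D_x}\,C(f),\qquad b(f)\triangleq\mathbb E_{u\sim\mathcal D}|f(u)|.$$

Then $\bar a(f)\le a(f)$, with equality if $f\subseteq h^*$. By the definition of precision,

$$\rho\,a(f)=\mathbb E_{u\sim\mathcal D}\sum_{j\in f(u)}\pi(x,u_j),$$

where $u_j$ here denotes region $j$ of the image $u$. Using $\pi\le1$ and (A1), we obtain

$$b(f)\ge\rho\,a(f)\ \text{ always},\qquad b(f)\le\frac\rho p\,a(f)\ \text{ if }f\subseteq h^*,\qquad b(f)\ge\frac\rho q\,a(f)\ \text{ if }f\cap h^*=\emptyset. \tag{7}$$

For a candidate $h$, write $F\triangleq h^*\setminus h$ for the missed part and $G\triangleq h\setminus h^*$ for the added part. On a paired image, $1-\mathrm{IoU}\le\min\{1,(|F(y)|+|G(y)|)/m\}$. Hence

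$$m\,\mathrm{err}_x(h)\le a(F)+\bar a(G). \tag{8}$$

Both upper bounds use the following lemma.

**Lemma A.1.** Let $(x_i,X_i,Y_i)$, $i\le T$, be independent copies of $(x,X,Y)$. Suppose that, given $x$, the pair $(X,Y)$ is a finite sum of independent random vectors in $[0,1]^2$, and that

$$\mathbb E[Y\mid x]\le(1-\gamma)\,\mathbb E[X\mid x],\qquad\mathbb E[X\mid x]\ge c\,v(x),$$

where $\gamma,c\in(0,1]$ and $0\le v\le1$. Then, with probability at least $1-e^{-\xi}$,

$$\sum_{i=1}^T(X_i-Y_i)\ge\frac{\gamma c}4\,T\,\mathbb E v(x)-\frac{4\xi}\gamma.$$

*Proof.* Put $\theta=\gamma/4$. We have $e^z\le1+z+z^2$ for $|z|\le1$, and $(Y'-X')^2\le X'+Y'$ for each summand $(X',Y')$. Applying these bounds to each summand and using independence,

$$\mathbb E[e^{\theta(Y-X)}\mid x]\le\exp\big((-\theta\gamma+2\theta^2)\,\mathbb E[X\mid x]\big)\le e^{-\gamma^2c\,v(x)/8}\le1-\frac{\gamma^2c\,v(x)}{16}.$$

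Therefore $\mathbb E\exp(\theta\sum_i(Y_i-X_i))\le\exp(-T\gamma^2c\,\mathbb Ev/16)$. Markov's inequality gives the claim. ∎

### A.1 Proof for Theorem 1

Fix $h\in\mathcal H$. By (A3) and the definitions of $\tau$ and $\gamma$,

$$\rho/p\le(1-\gamma)\tau,\qquad\tau\le(1-\gamma)\rho/q. \tag{9}$$

Since $C(h)\le|h^*(y)|-|F(y)|+C(G)$ and $C(h^*)=|h^*(y)|$, we have $\ell(h)-\ell(h^*)\ge X-Y$, where

$$X=\lambda\Big(|F(y)|+\frac1{N\tau}\sum_n|G(u_n)|\Big),\qquad Y=\lambda\Big(C(G)+\frac1{N\tau}\sum_n|F(u_n)|\Big).$$

Given $x$, the $N+1$ images contribute independent terms, and each term lies in $[0,1]^2$ by the choice of $\lambda$. By (7) and (9), $a(G)\le(1-\gamma)b(G)/\tau$ and $b(F)/\tau\le(1-\gamma)a(F)$. Thus

$$\mathbb E[Y\mid x]\le(1-\gamma)\,\lambda\big(a(F)+b(G)/\tau\big)=(1-\gamma)\,\mathbb E[X\mid x].$$

Moreover, $\tau\ge\rho$ gives $\lambda m\ge w(x)/\sigma$. With (8),

$$\mathbb E[X\mid x]\ge\lambda\big(a(F)+a(G)\big)\ge\frac{w(x)\,\mathrm{err}_x(h)}\sigma.$$

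Apply Lemma A.1 with $c=1/\sigma$ and $\xi=\log(|\mathcal H|/\delta)$, and take a union bound over $\mathcal H$. The total loss of $\hat h$ is at most that of $h^*$, so

$$0\ge\frac{\gamma T}{4\sigma}\,\mathrm{err}_w(\hat h)-\frac{4\xi}\gamma.$$

Rearranging proves the theorem. ∎

### A.2 Proof for Theorem 2(a)

By continuity, choose $\kappa>1/p$ and $\Lambda'>\Lambda$ such that

$$\Gamma'\triangleq\frac1{\sigma-1}\int_1^\sigma\min\{\Lambda',\kappa r^{\kappa-1}\}\,dr<\frac pq.$$

Fix a sentence and put $\tau'=\Lambda'\eta/p$, so that $\rho/p<\tau'\le\Lambda'\rho/p$. Consider the differential equation

$$\beta'(a)=\min\{\kappa\beta(a)/a,\ \tau'\},\qquad a\in[m,\bar m].$$

Its right side is Lipschitz in $\beta$. So exactly one solution passes through each point, and distinct solutions never meet.

Write $(a_h,b_h)=(a(h),b(h))$ and $(a_*,b_*)=(a(h^*),b(h^*))$. If $a_h\in[m,\bar m]$, let $\beta_h$ be the solution through $(a_h,b_h)$ and set $\Psi(h)=\arctan\beta_h(m)$. Otherwise set $\Psi(h)=2$. This is a bounded measurable function of $\eta$ and the profile.

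We show that $\Psi(h)\ge\Psi(h^*)$, strictly if $\mathrm{err}_x(h)>0$. Taking expectations over $x$ then proves consistency. By (A2), $a_*\in[m,\bar m]$, so the claim is clear if $a_h\notin[m,\bar m]$. For the other cases we use

$$a_h-a_*=a(G)-a(F),\qquad b_h-b_*\ge\frac\rho q\,a(G)-\frac\rho p\,a(F), \tag{10}$$

where the inequality follows from (7).

*Case $a_h=a_*$.* Here $a(F)=a(G)$, so $b_h-b_*\ge\rho(1/q-1/p)\,a(F)\ge0$. The last inequality is strict if $\mathrm{err}_x(h)>0$.

*Case $a_h<a_*$.* By (10), $b_h\ge b_*-\frac\rho p(a_*-a_h)$. By (7), the curve $\beta_h$ is on or above the line $b=\rho a$ at $a_h$. It stays there for $a\ge a_h$, since its slope on that line would be $\min\{\kappa\rho,\tau'\}>\rho$. Its slope on $[a_h,a_*]$ is therefore at least $\min\{\kappa\rho,\tau'\}>\rho/p$. Hence $\beta_h(a_*)>b_*$, and $\Psi(h)>\Psi(h^*)$.

*Case $a_h>a_*$.* By (10), $b_h\ge b_*+\frac\rho q(a_h-a_*)$. Let $\beta_*=\beta_{h^*}$. Since $\beta_*'\le\kappa\beta_*/a$, we have $\beta_*(ra_*)\le b_*r^\kappa$ for $r\ge1$. Also $b_*\le\rho a_*/p$. Thus

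$$\beta_*'(ra_*)\le\frac\rho p\min\{\kappa r^{\kappa-1},\Lambda'\}.$$

The right side is nondecreasing in $r$, and $a_h/a_*\le\sigma$. Integrating gives

$$\beta_*(a_h)-b_*\le\frac\rho p\,\Gamma'\,(a_h-a_*)<\frac\rho q(a_h-a_*)\le b_h-b_*.$$

Hence $\beta_*(a_h)<b_h$, and $\Psi(h)>\Psi(h^*)$. ∎

### A.3 Proof for Theorems 2(b), 2(c) and 4(a)

**A family of instances.** Use one sentence, a constant $\eta\le q/(2\Lambda)$, and three descriptors $\mathsf A,\mathsf B,\mathsf O$. The class $\mathcal H$ consists of the small detector $\{\mathsf A\}$ and the large detector $\{\mathsf A,\mathsf B\}$. Take integers $m\le a<a'\le\bar m$ and reals satisfying

$$\eta\le\rho\le\Lambda\eta,\qquad\rho\le t\le t'\le\Lambda\eta/p.$$

In $I(a,t;a',t';\rho)$, the distribution $\mathcal D$ is supported on three images. Unlisted regions equal $\mathsf O$.

- With probability $t$, regions $1,\dots,a$ equal $\mathsf A$ and regions $a+1,\dots,a'$ equal $\mathsf B$.
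- With probability $t'-t$, regions $1,\dots,a'$ equal $\mathsf B$.
- With probability $1-t'$, the image is blank.

Let $\mathcal D_x$ be the point mass on the first image. Since $\rho\le t$, this determines a valid $\mathcal E_x$. The precisions are

$$\pi(\mathsf A)=\frac\rho t,\qquad\pi(\mathsf B)=\frac{\rho\,(a'-a)}{a't'-at},\qquad\pi(\mathsf O)\le\frac\rho{1-t'}\le2\rho\le q. \tag{11}$$

Let $\Pi(a,t)$ be the profile in which the mask is $\{1,\dots,a\}$ on the paired image, is $\{1,\dots,a\}$ with probability $t$ under $\mathcal D$, and is empty otherwise. The small detector has profile $\Pi(a,t)$ and the large one has profile $\Pi(a',t')$. If one of them is correct, the other has error $1-a/a'$.

**The cycle.** Take integers $m=a_0<\dots<a_L\le\bar m$. Define

$$t_0=\eta/p,\qquad\rho_i=\min\{t_{i-1},\Lambda\eta\},\qquad a_it_i=a_{i-1}t_{i-1}+(a_i-a_{i-1})\,\rho_i/p. \tag{12}$$

Suppose $\eta\le t_{i-1}\le\Lambda\eta/p$, as holds for $i=1$. Then $\rho_i\in[\eta,\Lambda\eta]$ and $t_{i-1}\le\rho_i/p\le\Lambda\eta/p$. As $t_i$ is a weighted average of $t_{i-1}$ and $\rho_i/p$, we get $t_{i-1}\le t_i\le\Lambda\eta/p$. By induction these facts hold for all $i$.

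For $1\le i\le L$, let $I_i=I(a_{i-1},t_{i-1};a_i,t_i;\rho_i)$. By (11), $\pi(\mathsf A)\ge p$ and $\pi(\mathsf B)=p$. So $I_i$ is an instance in which the large detector is correct.

Put $r_i=a_i/m$ and $\Phi_i=a_it_i/(mt_0)$. Then (12) becomes

$$\Phi_0=1,\qquad\Phi_i=\Phi_{i-1}+(r_i-r_{i-1})\min\Big\{\frac{\Phi_{i-1}}{p\,r_{i-1}},\ \Lambda\Big\}. \tag{13}$$

Let $I_0=I(a_0,t_0;a_L,t_L;\eta)$. Here $\pi(\mathsf A)=p$ and $\pi(\mathsf B)=p(r_L-1)/(\Phi_L-1)$. So $I_0$ is an instance in which the small detector is correct, provided that

$$\frac{\Phi_L-1}{r_L-1}\ge\frac pq. \tag{14}$$

Assume (14), and let $\psi_i$ be the value of a mask loss on $\Pi(a_i,t_i)$. If the correct detector were the unique minimizer on each of $I_0,\dots,I_L$, we would have

$$\psi_0>\psi_1>\dots>\psi_L>\psi_0.$$

This is impossible. So on one of these instances a minimizer has error at least $\min_i(1-a_{i-1}/a_i)$. It remains to choose sizes that satisfy (14).

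**Theorem 2(b).** Recursion (13) is Euler's method for

$$\Phi'(r)=\min\{\Phi(r)/(pr),\Lambda\},\qquad\Phi(1)=1.$$

The solution equals $r^{1/p}$ as long as the slope of that function is below $\Lambda$. Afterwards it has slope $\Lambda$, because $\Phi/r$ is then at least $p\Lambda$ and moves toward $\Lambda$. Thus $\Phi'(r)=\min\{r^{1/p-1}/p,\Lambda\}$, and

$$\frac{\Phi(\sigma)-1}{\sigma-1}=\Gamma>\frac pq.$$

The right side of the differential equation is Lipschitz on bounded subsets of $\{r\ge1\}$, so Euler's method converges as the mesh tends to zero. Take

$$a_i=m+\lfloor i(\bar m-m)/L\rfloor,\qquad m\ge m_0\triangleq 2L/(\sigma-1).$$

Each step $r_i-r_{i-1}$ then lies between $(\sigma-1)/(2L)$ and $2(\sigma-1)/L$. So (14) holds for some $L$ depending only on $(p,q,\Lambda,\sigma)$. The error is at least $c=(\sigma-1)/(2L\sigma)$.

**Theorem 2(c).** Take $a_i=K^im$ and put $\zeta_i=t_i/t_0$. Then

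$$\zeta_i=\zeta_{i-1}/K+(1-1/K)\min\{\zeta_{i-1}/p,\Lambda\}.$$

The sequence starts at $1$, is nondecreasing, and is bounded by $\Lambda$. Its limit satisfies $\zeta=\min\{\zeta/p,\Lambda\}$, so it equals $\Lambda$ because $p<1$. Choose $L$ with $\zeta_L\ge p/q$, and let $\sigma_0=K^L$. Since $\Phi_L=r_L\zeta_L$, the left side of (14) is at least $\zeta_L$. The error is at least $1-1/K$.

**Theorem 4(a).** Take $L=1$ and $a_1=\bar m$. The left side of (14) is $\min\{1/p,\Lambda\}\ge p/q$. The instances $I_0$ and $I_1$ have the same $\mathcal D,\mathcal D_x,\eta$ and $\mathcal H$, so the learner's output has the same distribution on both. Their correct masks are at distance $1-1/\sigma$ in the metric $1-\mathrm{IoU}$. By the triangle inequality, the two expected errors sum to at least $1-1/\sigma$. ∎

### A.4 Proof for Theorem 3

Fix $h\in\mathcal H$. The stopping time $J$ is the same for $(h,h^*)$ and $(h^*,h)$. Since $|h^*(y)|\ge m$, we have $Z(h,h^*)-Z(h^*,h)=2(X-Y)$, where

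$$X=\frac{\mathbf 1\{|h(y)|<m\}}2+\frac{C(F)S(h)+\sqrt q\,C(h^*)S(G)}{8R\bar m},$$

$$Y=\frac{\sqrt q\,C(h)S(F)+C(G)S(h^*)}{8R\bar m}.$$

Each $C$ is at most $\bar m$ and each $S$ is at most $2R$, so $X,Y\in[0,1]$. We verify the conditions of Lemma A.1 with a single summand. Until the last step, all expectations are conditional on $x$.

**Comparison of means.** Wald's identity gives $\mathbb E\,S(f)=b(f)\,\mathbb EJ$. The paired image is independent of the negatives, so

$$\mathbb E[C(f')S(f)]=\bar a(f')\,b(f)\,\mathbb EJ.$$

By (7),

$$\bar a(h)\,b(F)\le\frac1p\,a(F)\,b(h),\qquad\bar a(G)\,b(h^*)\le\frac qp\,a(h^*)\,b(G). \tag{15}$$

As $1-\gamma=\sqrt q/p$, these inequalities give $\mathbb EY\le(1-\gamma)\,\mathbb EX$.

**Lower bound on the mean.** We claim that

$$\mathbb EX\ge c\,w(x)\,\mathrm{err}_x(h),\qquad c\triangleq\frac{\sqrt q}{48\sigma^2}. \tag{16}$$

If $\mathbb P(|h(y)|<m)\ge1/2$, then $\mathbb EX\ge1/4$ and the claim holds. Otherwise $a(h)\ge m/2$, so $b(h)\ge\rho m/2$.

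Let $B=b(h\cup h^*)$. Since $b(h^*)\le\rho\sigma m/p$, we have

$$B\le b(h)+b(h^*)\le\frac{3\sigma}p\,b(h).$$

Also $B=b(h^*)+b(G)$ and $\bar a(G)\le\bar m\le\sigma a(h^*)$. With (15), this yields

$$B\,\bar a(G)\le\Big(\frac qp+\sigma\Big)a(h^*)\,b(G)\le2\sigma\,a(h^*)\,b(G).$$

Combining the last two displays with $p>\sqrt q$ and (8),

$$a(F)\,b(h)+\sqrt q\,a(h^*)\,b(G)\ge\frac{\sqrt q}{3\sigma}\,B\,\big(a(F)+\bar a(G)\big)\ge\frac{\sqrt q}{3\sigma}\,B\,m\,\mathrm{err}_x(h).$$

Next we bound $B\,\mathbb EJ$. If $\mathbb P(J=N)\ge1/2$, then $B\,\mathbb EJ\ge NB/2\ge N\rho m/2$. Otherwise $S(h\cup h^*)\ge R$ with probability at least $1/2$, and Wald's identity gives $B\,\mathbb EJ\ge R/2$. In both cases $B\,\mathbb EJ\ge R\,w(x)/2$. Therefore

$$\mathbb EX\ge\frac1{8R\bar m}\cdot\frac{\sqrt q}{3\sigma}\cdot m\,\mathrm{err}_x(h)\cdot\frac{R\,w(x)}2,$$

which is (16).

**Conclusion.** Let $\xi=\log(|\mathcal H|/\delta)$. By Lemma A.1 and a union bound, with probability at least $1-\delta$,

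$$W(h,h^*)\ge\frac{\gamma c}2\,T\,\mathrm{err}_w(h)-\frac{8\xi}\gamma\qquad\text{for all }h\in\mathcal H.$$

Since $W$ is antisymmetric, $\max_{h'}W(h^*,h')\le8\xi/\gamma$ on this event. By (5), $W(\hat h,h^*)\le8\xi/\gamma$. Hence $\mathrm{err}_w(\hat h)\le32\xi/(\gamma^2cT)$, which is the stated bound. ∎

### A.5 Proof for Theorem 4(b)

Use one sentence with $\eta=\rho=\rho_0$, and descriptors $\mathsf A$, $\mathsf O$ and $\mathsf B_j^{\pm}$ for $j\le d$. For $\omega\in\{+,-\}^d$, the detector $h_\omega$ fires on $\mathsf A$ and on each $\mathsf B_j^{\omega_j}$. These detectors form $\mathcal H$. We use the following images, padded with $\mathsf O$.

- $y^0$ has $m$ regions $\mathsf A$.
- $y^j$ has $m$ regions $\mathsf B_j^+$ and $m$ regions $\mathsf B_j^-$.
- $v_j^\pm(k)$ has $k$ regions $\mathsf B_j^\pm$.

We build two families of instances indexed by $\omega$.

**First family.** Let $\varepsilon=\frac q4\min\{1,d/T\}$. The distribution $\mathcal D_x$ gives mass $\varepsilon/d$ to each $y^j$, mass $\varepsilon/(qd)$ to each $v_j^{\omega_j}(m)$, and the rest to $y^0$. The distribution $\mathcal D$ is $\rho_0\mathcal D_x$, plus mass $\rho_0\varepsilon/(qd)$ on each $v_j^{-\omega_j}(m)$, with the rest on the blank image.

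Here $\mathcal D$ does not depend on $\omega$. Flipping $\omega_j$ changes the distribution of the data by at most $T(1+1/q)\varepsilon/d\le1/2$ in total variation. This remains true if the masks of paired images are revealed.

**Second family.** Let $\varepsilon=\frac q4\min\{1,dR/(mTN\rho_0)\}$. The distribution $\mathcal D_x$ gives mass $\varepsilon/d$ to each $y^j$ and the rest to $y^0$. The distribution $\mathcal D$ is $\rho_0\mathcal D_x$, plus mass $\rho_0\varepsilon m/(qdR)$ on each $v_j^{-\omega_j}(R)$, with the rest on the blank image.

Here $\mathcal D_x$ does not depend on $\omega$. Flipping $\omega_j$ changes the distribution of the data by at most $TN\rho_0\varepsilon m/(qdR)\le1/2$ in total variation.

**Validity.** In both families, $\mathsf A$ and $\mathsf B_j^{\omega_j}$ have precision $1$, and $\mathsf B_j^{-\omega_j}$ has precision $q/(1+q)$. The blank image has mass at least $1-5\rho_0/4$, so $\mathsf O$ has precision at most $\rho_0/(1-\rho_0/4)\le q$. The mask of $h_\omega$ has size $m$ on every paired image. Thus (A1)–(A4) hold with $h^*=h_\omega$.

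**Error.** We apply Assouad's argument. On $y^j$, the correct masks for the two values of $\omega_j$ are disjoint, so the two errors of any prediction sum to at least $1$. The two data distributions are within $1/2$ in total variation. For uniform $\omega$, the expected error on $y^j$ is therefore at least $1/4$.

Each $y^j$ has probability $\varepsilon/d$ under $\mathcal D_x$, so the expected error is at least $\varepsilon/4$. Taking the family with the larger $\varepsilon$ proves the first claim. The first family alone proves the second. ∎
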